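# Quantiles of Heterogeneous Coefficients under Sequential Sampling: An Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galvao, Hounyo and Lin (2026) estimate a quantile of $n$ fixed coefficients from $T$ observations on each. Their error has order $n^{-1/2}T^{-1/4}$ under a local balance condition and $T^{-1/2}$ without it. This paper determines what can be achieved when the same $nT$ observations are allocated sequentially. Suppose that $n/T\to\infty$, that $\log^{3/2}(n/T)=o(T)$, and that the coefficients satisfy an upper bound on local counts and have an approximately constant positive density near the target. With Gaussian observations and known variances, the minimax asymptotic standard error over all designs and estimators is
$$\frac b2\,\bar\sigma\,\frac{\log(n/T)}{\sqrt{nT}},\qquad b=1.3069\ldots,$$
where $\bar\sigma$ is the average noise level near the target. The bound is approached by sampling selected units until their $z$-statistics reach $\pm b$. The resulting estimator is asymptotically normal around the observed-population quantile without local balance. The same limit holds for regular asymptotically linear first steps, with i.i.d. observations and unknown variances, when $n\log^5(n/T)=o(T^2)$. If instead $n/T\to0$, a spacing condition permits estimation at rate $\sqrt{nT}$.

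## 1 Introduction

How precisely can an experiment of a given size locate a quantile of the effects in a population? Galvao, Hounyo and Lin (2026), henceforth GHL, describe a retailer who tests a coupon in each of its $n$ stores and wants the lower quartile of the store effects. In their design, every store contributes $T$ customers. Early in such an experiment, however, most stores are already known to lie well above or well below the quartile. Further customers in those stores say almost nothing about it.

With equal sample sizes, roughly $n/\sqrt T$ coefficients cannot be ordered relative to the target. GHL obtain a normal approximation with standard error of order $n^{-1/2}T^{-1/4}$ under *local balance*, which requires the smoothing errors of these coefficients to cancel. Without that condition, they show that the distribution of their statistic cannot be estimated uniformly. They then give an interval with the optimal worst-case length order $T^{-1/2}$.

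This paper keeps their target and their total sample size, and lets the researcher choose where each observation is taken. In place of local balance, I impose a local density condition. It holds with probability tending to one for independent draws from a regular distribution, a case in which local balance can fail. The two main theorems assume this condition, $n/T\to\infty$, and $\log^{3/2}(n/T)=o(T)$.

I make four contributions. First, I prove a lower bound that covers every sequential design. Even with Gaussian observations and known variances, no estimator is uniformly more concentrated, in the limit, than a normal variable with standard deviation
$$s_*=\frac b2\,\bar\sigma\,\frac{\log(n/T)}{\sqrt{nT}}.\tag{1}$$
Here $\bar\sigma$ is the average standard deviation of one observation among units near the target, and $b=1.3069\ldots$ solves $b\int_0^b e^{s^2/2}ds=e^{b^2/2}$. Neither the quantile level nor the density enters the bound.

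Second, I construct a stopping rule that removes smoothing bias. It starts from a smoothed indicator, as GHL do, and continues to sample some units until their $z$-statistics reach $\pm b$. In the Gaussian model, the untruncated rule gives an exactly unbiased estimate of whether a coefficient lies below a threshold different from it.

Third, I use this rule to come arbitrarily close to (1), so the constant is exact. The estimator is asymptotically normal around the target itself and has a feasible standard error. Its error is smaller than the GHL rate under local balance by a factor of order $\log(n/T)/T^{1/4}$. With i.i.d. observations within units, the result extends to their general first-step estimators when $n\log^5(n/T)=o(T^2)$. This goes beyond their upper limit $n=O(T^{3/2})$.

Finally, I show that the logarithm disappears when $n/T\to0$ and the coefficients satisfy a spacing condition. The researcher then does as well as if the unit at the target rank were known and received every observation.

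The closest earlier work concerns nested simulation, where each latent mean is observed through repeated noisy draws. Gordy and Juneja (2010) estimate the distribution function of the means to accuracy $\varepsilon$ at cost $\varepsilon^{-3}$. Broadie, Du and Moallemi (2011) reduce this to about $\varepsilon^{-5/2}$ by sequential allocation. Giles and Haji-Ali (2019) reach $\varepsilon^{-2}\log^2(1/\varepsilon)$ with an adaptive multilevel method, and Crépey et al. (2026) develop a stochastic approximation version for quantiles. The insight that adaptive sampling across many scales comes within a logarithm of the parametric rate belongs to Giles and Haji-Ali. Wang et al. (2022) study the median of arm means in an infinite-armed bandit, and a recent preprint (arXiv:2612.50848) gives upper and lower bounds for adaptive estimation of nested expectations.

These papers concern a superpopulation from which new units can be drawn. For a fixed population, the logarithm is that of $n/T$ rather than of the budget. I know of no earlier exact minimax constant for either target.

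Several tools come from elsewhere. The screening stage is successive elimination (Even-Dar, Mannor and Mansour, 2006) with medians of block estimates. Removing bias by random continuation is the idea of McLeish (2011) and Rhee and Glynn (2015). Square-root boundaries and their martingales go back to Breiman (1967) and Shepp (1967). The number $b$ is also the best constant in Davis's (1976) inequality $\mathrm E|W_\rho|\le b\,\mathrm E\sqrt\rho$ for stopped Brownian motion.

Section 2 describes the model and designs. Section 3 gives the lower bound, Section 4 constructs the estimator, and Section 5 concludes. Appendices A–C prove the theorems, propositions, and supporting lemmas.

## 2 Model, designs, and the population of interest

### 2.1 Model and target

Units $i=1,\ldots,n$ have deterministic coefficients $\theta_i$. For a fixed $\tau\in(0,1)$, the distribution and target are
$$F_n(x)=\frac1n\sum_i\mathbf 1\{\theta_i\le x\},\qquad q_n=\theta_{(\lceil n\tau\rceil)}.$$

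**Assumption 1 (First step).** Observations are independent across units and i.i.d. within units. For every $t\ge1$, estimators computed from $t$ observations on unit $i$ satisfy
$$\widehat\theta_i-\theta_i=\frac1t\sum_{s=1}^t\psi_{is}+R_i,\qquad \mathrm ER_i^2\le C/t^2,\qquad \mathrm E(\widehat\sigma_i-\sigma_i)^2\le C/t.$$
The $\psi_{is}$ are i.i.d. over $s$, with mean zero, variance $\sigma_i^2$, $c\le\sigma_i\le C$, and $\mathrm E\psi_{is}^4\le C$.

This is GHL's first-order expansion, imposed at each sample length. Their Proposition 3 verifies it for smooth GMM. The *Gaussian model* is the special case $Y_{it}\sim N(\theta_i,\sigma_i^2)$ with known $\sigma_i$.

### 2.2 Sampling designs

A *design* chooses which unit to observe next, or stops, using past observations and independent randomization. It takes $T_i$ observations on unit $i$, subject to
$$\sum_iT_i\le N:=nT\quad\text{with probability one.}$$
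Thus $T$ is the budget per unit. The panel studied by GHL is the design $T_i\equiv T$.

**Example 1.** The retailer can afford to enroll $N$ customers in total. It reviews the results as they arrive and decides in which stores to continue. The target remains the quantile over all its stores, including those where the experiment ended early.

### 2.3 Local density

Write
$$\ell=\log(n/T),\qquad r=\frac{\ell}{\sqrt N},\qquad h=\frac{\ell^{3/2}}T.$$
Except in Section 4.4, limits are taken under
$$n/T\to\infty,\qquad h\to0.\tag{2}$$
Then $r\ll 1/T\ll h$ and $nr\to\infty$. Let $S_n(x)=n^{-1}\sum_i\sigma_i\mathbf 1\{\theta_i\le x\}$.

**Assumption 2 (Local density).** For constants $f>0$, $\bar\sigma\in[c,C]$, $C_0\ge3f$, and a sequence $\eta\to0$ with $\eta\ge\ell^{-1/4}$:

(i) $\#\{i:|\theta_i-q_n|\le y\}\le C_0ny$ for all $y\ge r$;

(ii) for all $|y|\le h$,
$$|F_n(q_n+y)-\tau-fy|+|S_n(q_n+y)-S_n(q_n)-f\bar\sigma y|\le\eta(|y|+r).$$

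Let $\Theta$ be the set of arrays $(\theta_i,\sigma_i)_{i\le n}$, with $c\le\sigma_i\le C$, that satisfy Assumption 2 for given $f,\bar\sigma,C_0,\eta$. The procedure in Section 4 uses none of these four quantities.

Part (ii) is a finite-population version of differentiability at the quantile. It neither implies nor follows from local balance. It restricts a finer scale and excludes the gaps in GHL's impossibility example, but its relative error may vanish arbitrarily slowly.

**Proposition 1 (Independent draws).** *Let $(\theta_i,\sigma_i)$ be i.i.d. with $c\le\sigma_i\le C$. Suppose $\theta_i$ has a bounded density that is positive and continuous at its $\tau$-quantile $q$, and $\mathrm E[\sigma_i\mid\theta_i=y]$ is continuous at $q$. Under (2), Assumption 2 holds with probability tending to one for some $C_0$ and $\eta$. Here $f$ is the density at $q$ and $\bar\sigma=\mathrm E[\sigma_i\mid\theta_i=q]$.*

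## 3 The efficiency bound

### 3.1 The constant

Define the rescaled Dawson function
$$D(z)=e^{-z^2/2}\int_0^ze^{s^2/2}ds=\int_0^\infty e^{-s^2/2}\sin(sz)\,ds.\tag{3}$$
Both expressions solve $D'=1-zD$ with $D(0)=0$, and $D(z)=z^{-1}+O(z^{-3})$ as $z\to\infty$. Put
$$p(z)=e^{z^2/2}D'(z)=e^{z^2/2}-z\int_0^ze^{s^2/2}ds.$$
This function is even, with $p(0)=1$ and $p''(z)=-e^{z^2/2}$. It therefore has exactly one positive zero, $b=1.3069\ldots$. Consequently,
$$\sup_z|D(z)|=D(b)=1/b.\tag{4}$$

### 3.2 A lower bound for all designs

Recall from (1) that $s_*=b\bar\sigma r/2$.

**Theorem 1 (Lower bound).** *Consider the Gaussian model under (2). For every sequence of designs and estimators $\widetilde q$, and every $z>0$,*
$$\limsup\ \inf_\Theta P\{|\widetilde q-q_n|\le zs_*\}\le2\Phi(z)-1.$$

The proof multiplies the density of the coefficients by approximately $1+a/\theta$ at distances between $r$ and $\ell/T$ from the target. Every scale in this range moves the quantile in the same direction, for a total of about $a\ell/2$.

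The data reveal little about $a$. To leading order, the score from unit $i$ is at most $\sqrt{T_i}/(b\bar\sigma)$ in absolute value, by (4). The information in the whole sample is then at most about $N/(b\bar\sigma)^2$, however the observations are allocated. Near equality requires the heavily sampled units to finish with $z$-statistics close to $\pm b$, which suggests the design in Section 4.

**Remark 1.** The arrays used in the proof also satisfy local balance when $\ell^4=o(T)$. Their distribution functions are uniformly within $O(r)$ of a fixed uniform distribution. GHL's function $H_n$ is here the convolution of $F_n$ with $N(0,2\bar\sigma^2/T)$, so
$$H_n(q_n)-\tau=O(r+e^{-cT})=o(n^{-1/2}T^{-1/4}).$$

**Remark 2.** Assumption 2 alone does not produce the faster rate. Suppose the $T_i$ are nonrandom. Give the $2\lceil nfh\rceil+1$ least sampled units coefficients spaced $1/(nf)$ apart around a small value $a$. Place the others at $\pm1/f$ so that $q_n=a$, and set $\sigma_i\equiv\bar\sigma$. These arrays belong to $\Theta$, and their Kullback–Leibler divergence from the array with $a=0$ is $O(a^2nhT)$. Hence no such design has error of smaller order than $n^{-1/2}\ell^{-3/4}$ uniformly over $\Theta$.

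## 4 Estimation and normal inference

### 4.1 Removing the smoothing bias

Let $p_+=\max(p,0)$ and $J=\int p_+=1.797\ldots$. Let $\mathcal K$ be the distribution function with density $p_+/J$, and put $\Psi(y)=\mathrm E\,\mathcal K(y+Z)$ for $Z\sim N(0,1)$.

Consider a unit-variance Brownian motion $X$ with drift $\mu$, and a horizon $\lambda\ge1$. Observe $X_1$. With probability $1-p_+(X_1)$, stop and set $\rho=1$. Otherwise continue until
$$\rho=\min\big\{\lambda,\ \inf\{t\ge1:|X_t|\ge b\sqrt t\}\big\}.$$
Report
$$\xi=\mathcal K(X_1)+\frac{X_\rho-X_1}{2J}.\tag{5}$$
The first term is a smoothed indicator of $\mu>0$, and the second corrects its bias. By construction, $|\xi|\le C\sqrt\rho$.

**Proposition 2 (Exact identities).** *For $1\le t<\lambda$,*
$$P(\rho>t)=Jt^{-1/2}\Psi'(\mu\sqrt t).\tag{6}$$
*Moreover,*
$$\mathrm E\xi=\Psi(\mu\sqrt\lambda),\qquad \mu\,\mathrm E(\rho-1)=2J\{\Psi(\mu\sqrt\lambda)-\Psi(\mu)\}.\tag{7}$$
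*If $\lambda=\infty$ and $\mu\ne0$, then $\mathrm E\xi=\mathbf 1\{\mu>0\}$.*

Thus $\xi$ has the mean of a smoothed indicator computed from $\lambda$ times as much data. Its expected additional cost is only
$$\mathrm E(\rho-1)\le C\min\{\sqrt\lambda,\ 1/|\mu|\}.\tag{8}$$

### 4.2 A feasible procedure

Fix $\gamma\in(0,1)$, the share of the budget reserved for preliminary work. Every stage and every evaluation uses fresh observations. If the procedure would exceed $N$ observations, or a formula is undefined, it stops and reports an arbitrary value.

**Screening.** Put $m=nh$ and $h_j=2^jh$. Let $j_0\ge0$ be the smallest integer with $2^{j_0}m\ge n$. Start with all units active and $k=\lceil n\tau\rceil$. For $j=j_0,\ldots,0$:

1. For each active unit, compute an estimate $e_i$ with $P(|e_i-\theta_i|>h_j/4)\le(2^jm)^{-2}$, using the median construction in Lemma C.1.
2. Let $x_0$ be the $k$th smallest of these estimates.
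3. Drop the units with $|e_i-x_0|>3h_j/2$, and reduce $k$ by the number dropped below $x_0$.

Keep the last $x_0$, the surviving set $\mathcal S$, and the total number $n_-$ dropped below.

**Evaluating the distribution function.** From now on, sample units in $\mathcal S$ in blocks of length $B=\lceil h^{-2}\rceil$. In the Gaussian model, use block means as the block estimates and set $\omega_i=\sigma_i$.

For a general first step, let $\widetilde\sigma_i$ be the median of independent block estimates of $\sigma_i$, taking the smallest odd number of blocks that is at least $16\log m$. Set $\omega_i^2=\widetilde\sigma_i^2+1/\ell$. Add independent $N(0,1/(\ell B))$ noise to each later block estimate of $\theta_i$.

Given a threshold $x$ and block estimates $e_{i1},e_{i2},\ldots$, define
$$Q_i(jB)=B\sum_{s\le j}(x-e_{is})/\omega_i,$$
and interpolate with independent simulated Brownian bridges. In the Gaussian model, $Q_i$ is exactly a Brownian motion with drift $(x-\theta_i)/\omega_i$. Following it to time $t$ takes at most $t+B$ observations.

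For $t_1\ge t_0>0$, apply (5) to $X_t=Q_i(t_0t)/\sqrt{t_0}$ with $\lambda=t_1/t_0$. Call the results $\rho_i$ and $\xi_i$, and define
$$\widehat F(x;t_0,t_1)=\frac1n\Big(n_-+\sum_{i\in\mathcal S}\xi_i\Big).$$

**Calibration.** Follow paths with threshold $x_0$ to time $t_*=(T/\ell)^2$. Let $\mathcal S_0$ contain the units with $|\omega_iQ_i(t_*)/t_*|\le h/2$. Put $\widehat f=|\mathcal S_0|/(nh)$, and let $\widehat\sigma$ be the average of $\omega_i$ over $\mathcal S_0$.

**Pilot search.** Put $a_j=(4/3)^jr$, and let $j_1$ be the smallest integer with $a_{j_1}\ge h/4$. Start at $x=x_0$. For $j=j_1,\ldots,1$, evaluate $\widehat F$ at $x$ with
$$\sqrt{t_0}=T/(\ell j^2),\qquad t_1=\max\{t_0,\ell/a_j^2\}.$$
Move $x$ left by $a_j/4$ if the result is at least $\tau$, and right by $a_j/4$ otherwise. End the search at the current $x$ if it would use more than $\gamma N/2$ observations.

**Final estimate.** At the resulting $x$, evaluate $\widehat F$ once more with
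$$\sqrt{t_0}=\frac{(1-\gamma)T}{J\widehat f\,\widehat\sigma\,\ell},\qquad t_1=\max\{t_0,\ell/r^2\}.\tag{9}$$
Report
$$\widehat q=x-\frac{\widehat F(x;t_0,t_1)-\tau}{\widehat f},\qquad \widehat{\mathrm{se}}=\frac{\{\sum_{i\in\mathcal S}\xi_i(\xi_i-1)\}^{1/2}}{n\widehat f}.$$
The standard error uses the fact that $\mathrm E[\xi(\xi-1)]=\operatorname{Var}\xi$ whenever $\mathrm E\xi$ is zero or one.

**Example 1 (continued).** The retailer first ends the experiment in stores far from the quartile and forms a preliminary estimate $x$. By (7), over most of the remaining scales, a store receives an expected number of further customers proportional to $\sigma_i/|\theta_i-x|$. Settling on which side of $x$ it lies would take order $\sigma_i^2/|\theta_i-x|^2$ customers. The retailer estimates how many stores lie below $x$ without learning which ones they are.

### 4.3 Main theory

**Theorem 2 (Normal approximation).** *Suppose (2) and Assumption 2 hold. Suppose also that either (a) the model is Gaussian with known variances, or (b) Assumption 1 holds and $n\ell^5/T^2\to0$. Then*
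$$\sqrt{1-\gamma}\ \frac{\widehat q-q_n}{s_*}\Rightarrow N(0,1),\qquad \frac{\widehat q-q_n}{\widehat{\mathrm{se}}}\Rightarrow N(0,1).$$
*The convergence is uniform over $\Theta$ and, in case (b), over first steps with common constants in Assumption 1.*

Combining Theorems 1 and 2 and letting $\gamma\downarrow0$ gives the exact bound.

**Corollary 1 (Minimax precision).** *In the Gaussian model under (2), for every $z>0$,*
$$\sup_{\text{designs},\ \widetilde q}\ \inf_\Theta P\{|\widetilde q-q_n|\le zs_*\}\longrightarrow2\Phi(z)-1.$$

Under the conditions of Theorem 2, the interval $\widehat q\pm z_{1-\alpha/2}\widehat{\mathrm{se}}$ has coverage tending to $1-\alpha$ uniformly over $\Theta$. Its length is asymptotic to $2z_{1-\alpha/2}s_*/\sqrt{1-\gamma}$. In the Gaussian model, no interval with this coverage can have length at most $2zs_*$, for a fixed $z<z_{1-\alpha/2}$, with probability tending uniformly to one. Its midpoint would contradict Theorem 1.

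### 4.4 Smaller populations

When $n\ll T$, the budget suffices to identify the unit at the target rank.

**Proposition 3 (Oracle precision).** *Suppose Assumption 1 holds, $n/T\to0$, and $\#\{i:|\theta_i-q_n|\le y\}\le1+C_0ny$ for all $y\ge0$. Let $i^*$ be the unit with $\theta_{i^*}=q_n$. Some design and estimator satisfy*
$$\sqrt N(\widehat q-q_n)/\sigma_{i^*}\Rightarrow N(0,1).$$
*In the Gaussian model with $\sigma_i\equiv\sigma$, the conclusion of Theorem 1 holds over these arrays with $s_*$ replaced by $\sigma/\sqrt N$.*

## 5 Conclusion

Under the stated conditions, sequential sampling estimates an observed-population quantile almost as precisely as a single coefficient given the entire budget. In the Gaussian model with common variance, the ratio of the two minimax standard errors tends to one when $n/T\to0$. It is asymptotic to $0.653\ldots\times\log(n/T)$ when $n/T\to\infty$. Normal inference in these regimes does not require local balance.

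The results require control over sampling, so they do not apply to a panel that has already been collected. Several remainders vanish only as powers of $\log(n/T)$, and I make no claim about accuracy at moderate sample sizes. The constant at $n\asymp T$ and the case of serial dependence are not determined here.

## Appendix A. Proofs for the Main Theorems

Constants $c$ and $C$ may change between displays.

### A.1 Proof of Theorem 1

The proof constructs a prior concentrated on $\Theta$ under which $q_n$ is nearly a linear function of a scalar. It then bounds the information about that scalar for every data set. Set $\sigma_i\equiv\bar\sigma$ and fix $A>0$. Constants may depend on $A$.

*Step 1: construct the prior.* Let
$$\delta=\ell/T,\qquad M=\lfloor\sqrt{2\pi}\,nf\delta\rfloor\asymp\ell e^\ell.$$
Let $\phi_\delta$ be the $N(0,\delta^2)$ density and $G$ the uniform distribution function on $[-\tau/f,(1-\tau)/f]$. Since $M\phi_\delta\le nf$, the function $nG(y)-M\Phi(y/\delta)$ increases on this interval. Since $\delta^{-2}=\ell/h^2$ and $h\to0$, the mass of $M\phi_\delta$ outside the interval tends to zero. We can therefore fix $\theta_{M+1},\ldots,\theta_n$ so that
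$$\sup_y\big|\#\{i>M:\theta_i\le y\}-nG(y)+M\Phi(y/\delta)\big|\le1.$$

Draw $v$ uniformly on $[-A,A]$ and put $a=vb\bar\sigma/\sqrt N$. Given $v$, draw $\theta_1,\ldots,\theta_M$ independently from
$$\phi_\delta(\theta)\{1+au(\theta)\},\qquad u(\theta)=r^{-1}D(\theta/r).$$
This is a density for large samples, because $u$ is odd and (4) gives $|au|\le A\bar\sigma/\ell$.

*Step 2: prove that, with probability tending to one, the array lies in $\Theta$ and $q_n=vs_*+o(r)$.* Define
$$\Lambda(y)=\frac M{nf}\int_{|y|}^\infty\phi_\delta(\theta)u(\theta)\,d\theta.$$
Then $\mathrm E[F_n(y)\mid v]=G(y)-fa\Lambda(y)+O(1/n)$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the counting function of $M$ i.i.d. draws deviates anywhere from its mean by more than $w$ with probability at most $2e^{-2w^2/M}$. Take $w=nr\ell^{-1/3}$ and use $n^2r^2=\ell^2e^\ell$. On an event $\mathcal E$ with probability at least $1-2e^{-c\ell^{1/3}}$,
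$$\sup_y|F_n(y)-G(y)+fa\Lambda(y)|\le2r\ell^{-1/3}.\tag{A.1}$$

Since $\delta/r=e^{\ell/2}$ and $D(z)=z^{-1}+O(z^{-3})$,
$$\Lambda(0)=\{1+O(1/M)\}\int_0^\infty e^{-z^2r^2/(2\delta^2)}D(z)\,dz=\ell/2+O(1).$$
Also $0\le\Lambda(0)-\Lambda(y)\le|y|/(br)$ and $a=O(r/\ell)$. Because $a\ell/2=vs_*$, on $\mathcal E$ we obtain, uniformly in $y$,
$$F_n(y)=G(y)-fvs_*+O\{\ell^{-1/3}(|y|+r)\}.\tag{A.2}$$
Near zero, $G(y)=\tau+fy$. Hence $q_n=vs_*+O(r\ell^{-1/3})$.

Equation (A.2) and $S_n=\bar\sigma F_n$ give Assumption 2(ii), since $\ell^{-1/3}=o(\eta)$. As $G$ is $f$-Lipschitz, (A.2) also bounds the count in Assumption 2(i) by $\{2f+o(1)\}ny$. Thus the array lies in $\Theta$ on $\mathcal E$.

*Step 3: bound the information under an arbitrary design.* The probabilities with which the design selects units or stops depend only on past observations, so they cancel from likelihood ratios. After integrating out $\theta_1,\ldots,\theta_M$, the likelihood ratio of $v$ against zero is
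$$\prod_{i\le M}(1+aU_i).$$
Here $U_i$ is the mean of $u$ under the posterior $N(m_i,w_i)$ obtained from the prior $\phi_\delta$ and the observations on unit $i$. In particular, $1/w_i=\delta^{-2}+T_i/\bar\sigma^2$.

By (3), $u(\theta)=\int_0^\infty e^{-r^2s^2/2}\sin(s\theta)\,ds$. Taking the normal expectation gives
$$U_i=(w_i+r^2)^{-1/2}D\big(m_i/\sqrt{w_i+r^2}\big).$$
By (4) and $M\delta^{-2}=O(N/\ell)$, every data set satisfies
$$\sum_{i\le M}U_i^2\le\frac1{b^2}\Big(\frac M{\delta^2}+\frac N{\bar\sigma^2}\Big)=\frac N{b^2\bar\sigma^2}\{1+O(1/\ell)\}.$$
Since $\max_i|aU_i|=O(1/\ell)$, expanding the logarithm yields
$$\sum_{i\le M}\log(1+aU_i)=v\Delta-v^2I/2+O(1/\ell),$$
for statistics $\Delta$ and $I\in[0,1]$. The remainder is uniform over data sets and $|v|\le A$.

*Step 4: conclude.* Put $\widetilde v=\widetilde q/s_*$ and fix $z<z'<K<A$. For large samples, Step 2 and Lemma C.3 give
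$$P(\mathcal E)\inf_\Theta P\{|\widetilde q-q_n|\le zs_*\}\le P\{|\widetilde v-v|\le z'\}\le e^{O(1/\ell)}\frac{2\Phi(z')-1}{2\Phi(K)-1}+\frac{K+z'}A.$$
Take the upper limit. Then let $A\to\infty$, $K\to\infty$, and $z'\downarrow z$, in that order. ∎

### A.2 Proof of Theorem 2

It suffices to argue along an arbitrary sequence of admissible models. The proof reduces case (b) to Gaussian sampling, controls the preliminary estimates, and computes the cost and variance of the final evaluation.

By Lemma C.1 with $m=nh$, with probability tending to one, screening uses $O(n\ell/h)=o(N)$ observations and satisfies (C.1). Condition on such an outcome. Then
$$|\mathcal S|\le Cnh,\qquad B|\mathcal S|\le CN\ell^{-3/2}.\tag{A.3}$$

*Step 1: reduce case (b) to Gaussian block estimates.* The median bound in Lemma C.1 and a union bound give $\max_{\mathcal S}|\widetilde\sigma_i-\sigma_i|\le CB^{-1/2}$ with probability $1-O(1/m)$. This takes $O(B|\mathcal S|\ell)=o(N)$ observations. Condition on such an outcome as well.

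For i.i.d. centered variables with variance $\sigma^2$, the Wasserstein-1 distance between their standardized sum of length $B$ and $N(0,1)$ is at most $\mathrm E|\psi|^3/(\sigma^3\sqrt B)$ (Goldstein, 2010). Together with the remainder bound in Assumption 1, this gives a coupling of each block estimator with $Z\sim N(0,1)$ such that
$$\mathrm E|\sqrt B(\widehat\theta_i-\theta_i)-\sigma_iZ|\le CB^{-1/2}.$$
Two normal laws with variance $1/\ell$ and means differing by $d$ are within $\sqrt\ell\,|d|$ in total variation. After the artificial noise is added, a block estimate is therefore within $C\sqrt{\ell/B}$ of $N(\theta_i,(\sigma_i^2+1/\ell)/B)$. Replacing this variance by $\omega_i^2/B$ adds at most $C|\widetilde\sigma_i-\sigma_i|$.

At most $N/B$ blocks are drawn. Couple them successively with exact $N(\theta_i,\omega_i^2/B)$ variables, using the same auxiliary randomization. The probability of any disagreement is at most
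$$C(N/B)\sqrt{\ell/B}\le Cn\ell^5/T^2\to0.$$
In both cases we may thus assume that the paths are exact Brownian motions and that $\max_{\mathcal S}|\omega_i-\sigma_i|\to0$. We analyze this Gaussian procedure without the overall budget cap. Step 4 shows that the cap binds with vanishing probability.

*Step 2: prove $\widehat f\to_pf$ and $\widehat\sigma\to_p\bar\sigma$.* The statistic $\omega_iQ_i(t_*)/t_*$ has mean $x_0-\theta_i$ and standard deviation $O(h/\sqrt\ell)$. By Chebyshev's and Markov's inequalities, only $o_p(nh)$ units have error exceeding $h\ell^{-1/4}$. Apart from those units, $\mathcal S_0$ lies between the two sets
$$\{i:|\theta_i-x_0|\le h/2\pm h\ell^{-1/4}\}.$$
For large samples, both involve only coefficients within $h$ of $q_n$. Assumption 2(ii) gives $|\mathcal S_0|/(nh)\to_pf$ and $\sum_{\mathcal S_0}\omega_i/(nh)\to_pf\bar\sigma$. Calibration uses at most $|\mathcal S|(t_*+B)=o(N)$ observations.

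*Step 3: prove that the pilot satisfies $x-q_n=O_p(r)$.* First ignore the cap on the search. Let $\mathcal G_j$ be the event that the point entering step $j$ is within $a_j$ of $q_n$. Screening ensures $\mathcal G_{j_1}$. Also $a_{j_1}\le h/3$ and $j_1=O(\ell)$.

Condition on the past and on $\mathcal G_j$. Lemma C.2, (A.3), and $|\xi_i|\le C\sqrt{\rho_i}$ show that the evaluation has bias at most $C\eta a_j$ and variance at most
$$Cn^{-2}\big(nh+n\ell/\sqrt{t_0}\big)\le Cr^2j^2.$$
Its expected number of observations is at most
$$|\mathcal S|(t_0+B)+Cn\ell\sqrt{t_0}\le CN(j^{-2}+\ell^{-3/2}).$$

If $|x-q_n|\le a_j/2$, either move produces $\mathcal G_{j-1}$. Otherwise, a move toward $q_n$ does so. In that case $F_n(x)-\tau$ has the sign of $x-q_n$ and magnitude at least $(f/2-2\eta)a_j$. Chebyshev's inequality gives
$$P(\mathcal G_j\setminus\mathcal G_{j-1})\le Cj^2(9/16)^j.$$

Fix $j_*\ge1$ and apply Markov's inequality to the costs incurred on the events $\mathcal G_j$. The search reaches step $j_*$ within its cap, with $\mathcal G_{j_*}$ holding, except with probability at most
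$$C\sum_{j>j_*}j^2(9/16)^j+C\gamma^{-1}(j_*^{-1}+\ell^{-1/2}).$$
All later moves sum to at most $a_{j_*}$, so the final error is then at most $2a_{j_*}$. Taking $j_*$ large proves the claim.

*Step 4: compute the cost of the final evaluation.* Condition on a past for which $|x-q_n|\le Lr$, with $L\ge1$ fixed, and the calibration errors are bounded by a sequence tending to zero. By Steps 2 and 3, these events have limiting probability arbitrarily close to one. Constants may now depend on $L$. In (9), $\sqrt{t_0}\asymp T/\ell$ and $t_1=\ell/r^2=N/\ell$.

Write $d_i=|x-\theta_i|$, $\mu_i=\sqrt{t_0}(x-\theta_i)/\omega_i$, and $V=\sum_{\mathcal S}\mathrm E(\rho_i-1)$. Uniformly over $r<d_i\le1/T$, we have $\mu_i\to0$ and $|\mu_i|\sqrt\lambda\to\infty$. For these units, (7) gives
$$\mathrm E(\rho_i-1)=\{1+o(1)\}\frac{J\omega_i}{\sqrt{t_0}\,d_i}.$$
Assumption 2(ii) gives $n^{-1}\sum_{\mathcal S}\omega_i\mathbf 1\{d_i\le y\}=2f\bar\sigma y\{1+o(1)\}$ uniformly for $r\le y\le1/T$. Integration by parts and $Tr=\ell e^{-\ell/2}$ yield
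$$\frac1n\sum_{r<d_i\le1/T}\frac{\omega_i}{d_i}\sim2f\bar\sigma\log\frac1{Tr}\sim f\bar\sigma\ell.$$

By (8) and Assumption 2(i), the units with $d_i\le r$ contribute $O(n\sqrt\ell/\sqrt{t_0})$ to $V$. The remaining units lie in $O(\log\ell)$ dyadic shells between $1/T$ and $3h$, each contributing $O(n/\sqrt{t_0})$. Hence
$$t_0V\sim Jn\sqrt{t_0}\,f\bar\sigma\ell\sim(1-\gamma)N.\tag{A.4}$$

The variables $t_0(\rho_i-1)$ are independent and lie in $[0,t_1]$. Their sum has variance at most $t_1t_0V=O(N^2/\ell)$. Also $|\mathcal S|(t_0+B)=o(N)$. The entire procedure therefore uses at most $\{1-\gamma/2+o_p(1)\}N$ observations.

*Step 5: derive the normal limit.* Equations (A.3) and (A.4) give
$$V\asymp n^2r^2,\qquad|\mathcal S|=O(V/\sqrt\ell),\qquad\lambda=O(V/\ell).$$
By (6), together with (C.2) at $a=Lr$,
$$\lambda\sum_{\mathcal S}P(\rho_i=\lambda)=J\sqrt\lambda\sum_{\mathcal S}\Psi'(\mu_i\sqrt\lambda)\le C\sqrt\lambda\,nr=o(V).$$
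On $\{\rho_i<\lambda\}$, the unit either stops at time one or reaches the boundary. In both cases,
$$\Big||\xi_i|-\frac b{2J}\sqrt{\rho_i-1}\Big|\le C.$$
On $\{\rho_i=\lambda\}$, this difference is at most $C\sqrt\lambda$. Minkowski's inequality gives $\sum_{\mathcal S}\mathrm E\xi_i^2\sim b^2V/(4J^2)$. Since $0\le\mathrm E\xi_i\le1$, equations (9) and (A.4) imply
$$\sum_{\mathcal S}\operatorname{Var}\xi_i\sim\frac{b^2V}{4J^2}\sim\frac{(nfs_*)^2}{1-\gamma}.\tag{A.5}$$

The summands are independent and bounded by $C\sqrt\lambda=o(\sqrt V)$, so Lindeberg's condition holds. Lemma C.2 with $a=Lr$ bounds the bias by $o(r)$. Therefore
$$\sqrt{1-\gamma}\ \frac{\widehat F(x;t_0,t_1)-F_n(x)}{fs_*}\Rightarrow N(0,1).$$
Assumption 2(ii) gives $F_n(x)-\tau=f(x-q_n)+o(r)$. Consequently,
$$\widehat q-q_n=-\{\widehat F(x;t_0,t_1)-F_n(x)\}/\widehat f+o(r),$$
which proves the first limit conditionally.

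Finally, the mean of $\sum_{\mathcal S}\xi_i(\xi_i-1)$ is asymptotic to (A.5), and its variance is at most $C\lambda\sum_{\mathcal S}\mathrm E\xi_i^2=o(V^2)$. Thus $\sqrt{1-\gamma}\,\widehat{\mathrm{se}}/s_*\to_p1$. Removing the conditioning and letting $L\to\infty$ proves both conclusions. ∎

## Appendix B. Proofs of Propositions

### B.1 Proof of Proposition 1

We have $q_n\to_pq$ and, almost surely, $0\le F_n(q_n)-\tau\le1/n=o(r)$. As in GHL's Section SE.2, condition on $q_n$ and on the labels on each side of it. The other pairs are independent draws from the two truncated distributions.

On either side, the count within distance $y$ has conditional mean and variance at most $Cny$. The same holds for the count weighted by $\sigma_i$. Uniformly for $y\le h$, their means are $nfy\{1+o_p(1)\}$ and $nf\bar\sigma y\{1+o_p(1)\}$.

Apply Chebyshev's inequality at $y=2^jr$, $j\ge0$. The counts are at most $2Cny$ at all these points, except with probability $O(1/(nr))$. Monotonicity gives part (i).

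For part (ii), fix $\varepsilon\in(0,1)$ and use the point $h$ together with the points $\varepsilon r(1+\varepsilon)^j$ below it. The probability of a relative error above $\varepsilon$ at any of these points is at most $C_\varepsilon/(nr)+o(1)$. Monotonicity gives part (ii) with tolerance $C\varepsilon$. Let $\varepsilon\to0$ sufficiently slowly. ∎

### B.2 Proof of Proposition 2

By time inversion, $\widetilde X_s=sX_{1/s}$ is a Brownian motion started at $\mu$. Direct differentiation gives $p''(z)-zp'(z)+p(z)=0$. By Itô's formula, $\sqrt s\,p(\widetilde X_s/\sqrt s)$ is a local martingale.

Condition on $X_t$, with $|X_t|<b\sqrt t$. Run this local martingale from $s=1/t$ until $s=1$ or until $|\widetilde X_s|=b\sqrt s$. It is bounded up to that time and vanishes on the boundary. Since $\widetilde X_s/\sqrt s=X_{1/s}/\sqrt{1/s}$, optional stopping gives
$$P(\rho>t\mid X_t)=\mathrm E\big[p_+(X_1)\mathbf 1\{|X_s|<b\sqrt s\text{ for }1\le s\le t\}\mid X_t\big]=t^{-1/2}p_+(X_t/\sqrt t).$$
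Both sides vanish when $|X_t|\ge b\sqrt t$. Taking expectations proves (6).

Integrating (6) over $[1,\lambda)$ proves the second identity in (7). Wald's identity gives $\mathrm E(X_\rho-X_1)=\mu\mathrm E(\rho-1)$, and $\mathrm E\mathcal K(X_1)=\Psi(\mu)$. Substitution in (5) proves the first. If $\lambda=\infty$ and $\mu\ne0$, then (6) gives $\mathrm E\rho<\infty$, and the same calculation applies. ∎

### B.3 Proof of Proposition 3

Run the screening stage with $m=(T/n)^{1/4}$ and $h=1/(nm)$. The count condition of Lemma C.1 holds. With probability tending to one, screening succeeds and uses $O(n^2m^3\log m)=O(N\log m/m)$ observations.

Every other coefficient is at least $1/(C_0n)$ from $q_n$, and this eventually exceeds $2h$. Thus $\mathcal S=\{i^*\}$. Estimate $\theta_{i^*}$ from $\lfloor N(1-m^{-1/2})\rfloor$ fresh observations. Assumption 1 and Lyapunov's theorem give the limit.

For the lower bound, add $v\sigma/\sqrt N$ to every coefficient of an admissible array. This preserves admissibility and shifts $q_n$ by the same amount. Under any design, the log likelihood ratio is exactly $v\Delta-v^2I/2$, with $I=\sum_iT_i/N\le1$. Apply Lemma C.3, then let $A\to\infty$ and $K\to\infty$. ∎

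## Appendix C. Supporting Lemmas

**Lemma C.1 (Screening).** *Let Assumption 1 hold, with $0<h\le1$ and $m\ge\max\{2,nh\}$. Suppose $\#\{i:|\theta_i-q_n|\le y\}\le Cmy/h$ for $y\ge h$. With probability $1-O(1/m)$, screening uses $O(mh^{-2}\log m)$ observations and*
$$\begin{gathered}|x_0-q_n|\le h/4,\qquad\{i:|\theta_i-q_n|\le h\}\subseteq\mathcal S\subseteq\{i:|\theta_i-q_n|\le2h\},\\ nF_n(x)=n_-+\#\{i\in\mathcal S:\theta_i\le x\}\quad\text{for }|x-q_n|\le h.\end{gathered}\tag{C.1}$$

*Proof.* An estimator with mean squared error at most $\varepsilon^2/4$ errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of an odd number $g$ of independent copies does so with probability at most $e^{-g/8}$. Assumption 1 therefore supplies the required $e_i$ from $O(h_j^{-2}\log(2^jm))$ observations. Rounding is harmless because $h_j\le2$.

Suppose $q_n$ is the $k$th smallest active coefficient and all estimates in round $j$ are accurate to $h_j/4$. Then $|x_0-q_n|\le h_j/4$. Active units within $h_j$ of $q_n$ survive, those farther than $2h_j$ are dropped, and each dropped unit is assigned to the correct side. Thus $q_n$ has the updated rank $k$.

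By induction, as long as earlier rounds were accurate, round $j$ has at most $C2^jm$ active units. The total failure probability is at most $\sum_jC(2^jm)^{-1}=O(1/m)$. Without a failure, (C.1) holds and the total cost is at most
$$Cmh^{-2}\sum_{j\ge0}2^{-j}\log(2^jm)=O(mh^{-2}\log m).\qquad∎$$

**Lemma C.2 (Bias and cost of one evaluation).** *Suppose (2), Assumption 2, and (C.1) hold. Let the paths be exact Brownian motions, with $\omega_i$ bounded above and away from zero. Let $r\le a\le h/2$ and $|x-q_n|\le a$. If $t_1\ge\ell/a^2$, then*
$$|\mathrm E\widehat F(x;t_0,t_1)-F_n(x)|\le C\eta a.$$
*If $t_1=\max\{t_0,\ell/a^2\}$, then $\sum_{\mathcal S}\mathrm E(\rho_i-1)\le Cn\ell/\sqrt{t_0}$.*

*Proof.* Put $d_i=|x-\theta_i|$. Assumption 2(i) gives $\#\{i:d_i\le y\}\le2C_0ny$ for $y\ge a$. Summation over dyadic shells and the compact support of $p_+$ give, respectively,
$$\sum_ie^{-cd_i^2/a^2}\le Cna,\qquad|\Psi(y)-\mathbf 1\{y\ge0\}|+\Psi'(y)\le Ce^{-y^2/4}.\tag{C.2}$$

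By (7) and (C.1), the absolute bias is at most $Cn^{-1}\sum_ie^{-c\ell d_i^2/a^2}$. Assumption 2(ii) bounds the number of units with $d_i\le a\ell^{-1/4}$ by $Cn\eta a$. For all other units, $\ell d_i^2/a^2\ge(\sqrt\ell+d_i^2/a^2)/2$. By (C.2), they contribute at most $Cae^{-c\sqrt\ell}\le C\eta a$ to the bias.

The second assertion is immediate if $t_1=t_0$. Otherwise, (8) gives
$$\mathrm E(\rho_i-1)\le Ct_0^{-1/2}\min\{\sqrt\ell/a,\ 1/d_i\}.$$
Units with $d_i\le a$ contribute at most $Cn\sqrt\ell/\sqrt{t_0}$. Each of the $O(\ell)$ dyadic shells between $a$ and $3h$ contributes at most $Cn/\sqrt{t_0}$. ∎

**Lemma C.3 (Bounded information).** *Let $v$ be uniform on $[-A,A]$. Suppose its log likelihood ratio against zero is everywhere within $\varepsilon$ of $v\Delta-v^2I/2$, for statistics $\Delta$ and $I\le1$. For any estimator $\widetilde v$ and $0<z<K<A$,*
$$P\{|\widetilde v-v|\le z\}\le e^{2\varepsilon}\frac{2\Phi(z)-1}{2\Phi(K)-1}+\frac{K+z}A.$$

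*Proof.* If $|\widetilde v|>A-K$, the event requires $|v|>A-K-z$. This has probability at most $(K+z)/A$.

Otherwise $[\widetilde v-K,\widetilde v+K]\subseteq[-A,A]$. With $\beta=\Delta-I\widetilde v$, the posterior probability of the event is at most
$$e^{2\varepsilon}\frac{\int_0^z\cosh(\beta w)e^{-Iw^2/2}dw}{\int_0^K\cosh(\beta w)e^{-Iw^2/2}dw}\le e^{2\varepsilon}\frac{\int_0^ze^{-w^2/2}dw}{\int_0^Ke^{-w^2/2}dw}.$$
The inequality holds because $\cosh(\beta w)e^{(1-I)w^2/2}$ is nondecreasing for $w\ge0$. ∎
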